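# Exact Budget-Fidelity Trade-offs in Label Crowdsourcing with Queries of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shannon limit of crowdsourcing assumes that a query may involve arbitrarily many items, whereas a worker can inspect only a few. In this work, each query involves at most $k$ items, and we optimize over all non-adaptive queries, all assignments of items to queries and all decoders. We first consider a spammer-hammer crowd whose skill levels are known to the decoder. We find the exact minimum labeling error of yes/no queries at every budget of $R$ queries per item above the Shannon threshold with $kR$ an integer, apart from finitely many pairs $(k,R)$. Parity queries on a regular tree-like design attain it, and no nonlinear or structured scheme does better at any dataset size. Under an explicit condition on the budget, we prove that $k$-ary incidence coding is exactly optimal among all queries with as many response choices. For crowds with few hammers, we also obtain single-letter formulas at all budgets: one for the labeling error of incidence coding, and one for the information that yes/no queries can collect when the skill levels are unknown.

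## 1 Introduction

In crowdsourcing (CS), a taskmaster buys answers from unreliable workers and uses them to label a large dataset. A query need not ask for a single label. It may compare several items or ask any other question about them. The basic design problem is to find the smallest labeling error that a given number of queries can buy.

Lahouti and Hassibi [10] cast this problem as joint source channel coding and derived its Shannon limit. That limit places no bound on the number of items in a query. They therefore also proposed $k$-ary incidence coding ($k$IC), in which a worker groups $k$ items by label, and gave a necessary condition on its budget. This leaves two questions. What is the true limit when a query has only $k$ items? And which queries attain it?

Later work has mostly studied particular schemes or orders of growth. For direct label queries, random regular assignments are optimal up to a constant factor in the budget [6]. Parity queries are analyzed in [7, 16], and adaptive $k$IC with a perfect oracle in [11]. Mazumdar and Pal [14] give bounds for arbitrary queries of bounded size and show that AND queries can outperform same-cluster queries. Roozbehani and Polyanskiy [18] find a related advantage for majority functions when most answers are erased. Thus one cannot assume that the best queries are linear.

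In coding theory, exact formulas are available for random sparse ensembles [4], and converse bounds for individual sparse linear codes [21]. Tree-like graphs are known to be extremal for certain weight enumerators [19], and random regular graphs meet sharp optimality conditions in matching problems [13]. To our knowledge, no earlier result gives the exact minimum bit error rate over all encoders of a fixed locality $k\ge2$ at budgets above the Shannon threshold.

In this work, we determine that minimum for yes/no queries (Theorem 1) and for queries with $2^{k-1}$ choices, where $k$IC turns out to be optimal (Theorem 3). These results hold at sufficiently large integer values of $kR$. Theorems 2 and 4 cover all budgets and become exact as the fraction of hammers tends to zero. We do not determine the exact labeling error at the remaining budgets, or when the skill levels are unknown.

## 2 Modeling Crowdsourcing

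### 2.1 Data Set and Workers: Source and Channels

We use the setting of [10, Section 4]. There are $n$ items, with independent uniform labels $\sigma_v\in\{\pm1\}$. Each query goes to an independent worker. With probability $q\in(0,1)$ the worker is a *hammer* and answers correctly. With probability $p=1-q$ the worker is a *spammer* and answers uniformly at random.

The taskmaster does not know the skill levels. The decoder knows them in scenario SL-CS and does not know them in scenario SL-UK.

### 2.2 Query Scheme and Inference: Coding

A *$(k,M)$ query* is any function of the labels of at most $k$ items that takes at most $M$ values, where $k\ge2$. A *scheme of rate $R$* consists of at most $Rn$ queries, fixed in advance, and a decoder. Different queries may use different functions, and may overlap or repeat in any way. Our converses also cover randomized schemes, by conditioning.

A *parity query* returns the product of its labels, up to a fixed sign, and has $M=2$. A *$k$IC query* returns its labels up to a common sign, and has $M=2^{k-1}$. Since $k$IC alone cannot name the two classes, it may use one additional *reference item* whose label is known.

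The *design* of a scheme is the bipartite graph joining each query to its items. We write $d_v$ for the degree of item $v$, and put $d=kR$. A design is *regular* if all items have degree $d$ and all queries have degree $k$. The *length* of a cycle is the number of items on it.

### 2.3 Distortion and the Design Problem

The labeling error of a scheme is $\frac1n\sum_vP(\hat\sigma_v\ne\sigma_v)$. We denote by $D^*_{k,M}(R)$ its infimum in scenario SL-CS, over all $n$ and all schemes of rate $R$ with $(k,M)$ queries. A lower bound on $D^*_{k,M}$ therefore holds at every dataset size.

In scenario SL-UK, let $I_k^*(R)$ be the supremum of $\frac1nI(\sigma;\text{answers})$, in nats, over schemes of rate $R$ with $(k,2)$ queries. Then $\ln2-I^*_k(R)$ is the least remaining uncertainty per item.

## 3 Budget-Fidelity Limits for Arbitrary Yes/No Queries

In this section, we first state the published results that we use. We then present the limits in the two scenarios.

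### 3.1 Background

Harris's inequality [5] states that decreasing events of independent bits are positively correlated.

We use spatial coupling [9] in the following form [22, Theorem 1]. Let $f,g:[0,1]\to[0,1]$, with $f$ nondecreasing and $C^1$, $g$ strictly increasing and $C^2$, and $g(1)=1$. Define
$$U(x)=xg(x)-\int_0^xg-\int_0^{g(x)}f.$$
Starting from all ones, iterate
$$x_i\leftarrow\frac1w\sum_{j=\max(1,i-w+1)}^{\min(i,J)}f\Big(\frac1w\sum_{l=j}^{j+w-1}g(x_l)\Big),\qquad 1\le i\le J+w-1.\tag{1}$$
For every $\eta>0$ there is a $w$ such that, for all $J$, no coordinate of the limit exceeds the largest minimizer of $U$ by more than $\eta$.

Finally, consider observations $Y_a=\sqrt{\gamma_a}f_a(\sigma)+N_a$ with independent standard normal $N_a$. Their mutual information $I$ with $\sigma$ satisfies [17]
$$\frac{\partial I}{\partial\gamma_a}=\tfrac12E\operatorname{Var}(f_a\mid Y),\qquad \frac{\partial^2I}{\partial\gamma_a\partial\gamma_b}=-\tfrac12E\big[\operatorname{Cov}(f_a,f_b\mid Y)^2\big].\tag{2}$$
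By the Schur product theorem, $I$ is concave in the signal-to-noise ratios (SNRs) $\gamma_a$. Let $\iota(t)$ be the information in one observation of a single label at SNR $t$. If every parity of $k$ labels is observed at SNR $\lambda n/\binom nk$, then $I/n$ converges to [12, 1]
$$\Phi_k(\lambda)=\min_{0\le\mu\le1}\Big\{\iota(k\lambda\mu^{k-1})+\frac\lambda2\big(1-k\mu^{k-1}+(k-1)\mu^k\big)\Big\}.\tag{3}$$

### 3.2 Exact Limits

With yes/no queries of unlimited size, the error in scenario SL-CS can be made to vanish exactly when $R\ge1/q$ [10, Corollary 1]. Our main result gives the error that remains in this range when queries have size $k$.

**Theorem 1.** *For every $q\in(0,1)$ there is a $d_0$ with the following property. If $k\ge2$, $R\ge1/q$, and $d=kR$ is an integer with $d\ge d_0$, then*
$$D^*_{k,2}(R)=\tfrac12s^d,$$
*where $s$ is the smallest root in $[0,1]$ of*
$$s=1-q\,(1-s^{d-1})^{k-1}.\tag{4}$$
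*This error is approached by parity queries with a peeling decoder.*

The proof is given in Appendix B. Since $d\ge k/q$, the condition $d\ge d_0$ excludes only finitely many pairs $(k,R)$. It excludes none once $k\ge qd_0$. We have not computed $d_0$.

Counting the items seen only by spammers gives the elementary bound $\frac12p^d$, which is the leading term of $\frac12s^d$ for large $d$. The content of Theorem 1 is the exact equality. Its proof leaves a positive margin for every query that is not a parity of $k$ items, for every item with $d_v\ne d$, and for every cycle among the other items.

Cycles are the main difficulty. A cycle makes some items harder to label, but it makes others easier, because unknown labels can cancel in a parity. Hence the comparison with a tree cannot be made one item at a time. The next lemma makes it on average.

For a finite set $S$ of items in a design $H$, let $H[S]$ consist of $S$, all queries that meet $S$, and the edges between them. We use three definitions.

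- $S$ is *connected* if $H[S]$ is connected.
- A connected $S$ is *admissible* if $|S|\le2$, or if $H[S]$ has at most one cycle and no cycle of length two.
- A connected $T\ni v$ is a *witness* for $v$ if every query containing an odd number of items of $T$ goes to a spammer.

With parity queries, flipping the labels of a witness changes no hammer's answer. Let $\hat u_v$ be the probability that $v$ has an admissible witness.

**Lemma 1.** *Let $2\le k\le d$, with $d$ sufficiently large in terms of $q$. Let $H$ be a regular design, possibly infinite, with finitely many cycles, in which no two items share more than $d/15$ queries. If a finite set $V$ of items contains all items on cycles, then*
$$\sum_{v\in V}\hat u_v\ge|V|\,s^d.$$

The proof, in Appendix A, expands around the tree in the spirit of the loop series of [3]. A single cycle of length $\ell$ has a net cost of roughly $p^{d\ell}$. Any connected configuration with two cycles is larger than its shortest cycle by a constant factor. Its effect can therefore be charged to that cycle.

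We next turn to unknown skill levels. The capacity of a worker is now about $q^2/2$ nats, so the natural measure of budget is $q^2R$.

**Theorem 2.** *There is an absolute constant $C$ such that, in scenario SL-UK, for all $k\ge2$, $q$ and $R$,*
$$\big|I_k^*(R)-\Phi_k(q^2R)\big|\le Cq^4R.$$
*Uniformly random parity queries attain $\Phi_k(q^2R)$ to the same accuracy.*

The proof is given in Appendix C. For fixed $\lambda=q^2R$ the error term vanishes as $q\to0$. In this limit, $\Phi_k(\lambda)$ replaces the Shannon value $\min(\lambda/2,\ln2)$ at every budget. The converse extends to arbitrary queries the convexity argument that Okuyama and Ohzeki [15] used for spin glasses.

## 4 $k$-ary Incidence Coding

In this section, we return to scenario SL-CS. We first compare $k$IC with all other queries that offer the same number of choices. We then optimize its design at every budget.

### 4.1 Optimality and Performance of $k$IC

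**Theorem 3.** *Let $k\ge2$, and let $d=kR$ be a positive integer with $12\,d\,p^{d-2}\le q$. Then*
$$D^*_{k,2^{k-1}}(R)=\tfrac12s^d,$$
*where now $s$ is the smallest root in $[0,1]$ of*
$$s=p+q\,s^{(d-1)(k-1)}.\tag{5}$$
*This error is approached by $k$IC on a random regular design, with $o(n)$ comparisons to the reference item.*

The proof is given in Appendix D. At lower budgets, regular designs cease to be optimal. For $t\in(0,\infty)^k$, define
$$\nu_i(t)=\frac{1-\exp(-\sum_{j\ne i}t_j)}{t_i},\qquad u(t)=\frac{\sum_i\nu_i(t)e^{-t_i}}{\sum_i\nu_i(t)},\qquad\rho(t)=\frac1{\sum_i\nu_i(t)}.$$
Let $\rho_k$ be the lower convex envelope of the points $(u(t),\rho(t))$ and the point $(1,0)$.

**Theorem 4.** *For $0<\epsilon<\frac12$, let $R_{\min}(\epsilon)$ be the infimum of the rates of $k$IC schemes with labeling error at most $\epsilon$. For all $k\ge2$ and $q$,*
$$\frac{\rho_k(2\epsilon)}{\ln(1/p)}\le R_{\min}(\epsilon)\le\frac{\rho_k(2\epsilon)}q.$$
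*In particular, $qR_{\min}(\epsilon)\to\rho_k(2\epsilon)$ as $q\to0$.*

The proof is given in Appendix E. The design associated with $t$ divides the items into $k$ groups, of sizes proportional to $\nu_i(t)$. Each query takes one random item from each group. A small group is queried often, and its items then serve as references for the others.

### 4.2 Numerical Results

The condition of Theorem 3 does not depend on $k$. It holds for $d\ge10$ when $q=0.5$, and for $d\ge4$ when $q=0.9$. For example, take $q=0.5$, $k=2$ and $R=5$. The minimum error over all pairwise yes/no queries is $4.98\times10^{-4}$. The elementary bound is $4.88\times10^{-4}$, and the bound of [10, Theorem 4] is $2.44\times10^{-4}$.

The design matters much more at low budgets. The following table lists the budgets of four pairwise designs with the same error, $\epsilon\approx0.321$.

| Design | $qR$ |
|---|---|
| Uniformly random pairs | 0.619 |
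| Random items, each compared with the reference | 0.442 |
| Uniformly random pairs within the best-sized subset | 0.438 |
| Two groups, with $t=(0.4,\,3)$ | 0.402 |

In the last design, the smaller group holds about 4.4% of the items.

## Appendixes

## A Proof of Lemma 1

Put $\delta=p^d$. In Appendixes A and B, $K$ denotes $d^C$ for an absolute constant $C$ that may change between occurrences. We take $d$ large in terms of $q$. Constants depending only on $q$ are then absorbed into $K$, and $K\delta^c$ is small for each fixed $c>0$.

An item shares queries with at most $d^2$ others. By the standard count, it lies in at most $(ed^2)^j$ connected sets of size $j$.

For connected $S$, let $\beta(S)$ be the cycle rank of $H[S]$. Let $\partial S$ be the set of queries containing exactly one item of $S$. Summing over the queries that meet $S$ gives $\sum_c(|c\cap S|-1)=|S|-1+\beta(S)$. Hence
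$$|\partial S|\ge d|S|-2\big(|S|-1+\beta(S)\big).\tag{6}$$

### A.1 The tree

Let $\mathbb T$ be the infinite regular tree. Call a query *passable* from one of its items if it goes to a spammer, or if another of its items has a witness in the subtree beyond the query. An item has a witness exactly when all its queries are passable.

Recursion on the depth of the witness shows that a query is passable with probability $s$, the smallest root of (4). Thus $\hat u_v=s^d$ on $\mathbb T$. Put
$$z=s^{d-1},\qquad a=s^{d-2},\qquad r=q(1-z)^{k-2}.$$
Equation (4) gives $z=a(1-r)/(1-ar)$.

At the point $p(1+1/d)$, the right side of (4) is at most $p+ekp^{d-1}\le p(1+1/d)$. Therefore $p\le s\le p(1+1/d)$, and
$$\delta\le z\le a\le K\delta,\qquad q/2\le r\le q.$$

### A.2 A single cycle

Let $\mathbb U$ be the connected regular design with exactly one cycle, of length $\ell\ge3$. On $\mathbb U$, put $\Gamma(v)=\hat u_v-s^d$. We show that every set $V'$ containing the items of the cycle satisfies
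$$\sum_{v\in V'}\Gamma(v)\ge(\delta/K)^\ell.\tag{7}$$

Call a cycle item *loose* if its $d-2$ queries off the cycle are passable. Call a cycle query *tight* if it goes to a hammer and none of its $k-2$ items off the cycle has a witness beyond it. These events are independent, with probabilities $a$ and $r$. Tight queries join the cycle items into arcs. A cycle item has a witness exactly when its whole arc is loose.

The same description holds along a doubly infinite path in $\mathbb T$. There the arc of a given item has size $j$ with probability $jr^{j-1}(1-r)^2$. On the cycle, the size is distributed as $\min(j,\ell)$. Hence, for $v$ on the cycle,
$$\Gamma(v)=\sum_{j>\ell}jr^{j-1}(1-r)^2(a^\ell-a^j)\ge(1-a)(ar)^\ell\big(1+\ell(1-r)\big)\ge(1-a)p\,\ell\,(ar)^\ell.$$

Next consider a tree hanging from a cycle item $v$. If the query leading to this tree is ignored, $v$ has a witness with probability $\hat u_v/s\ge z$. By monotonicity, $\Gamma\ge0$ throughout this tree.

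Finally, consider the trees hanging from a cycle query $c$. Removing $c$ leaves a path of $\ell$ items. For $i=1,2$, let $F_i$ be the event that the arc at the $i$th end is loose and is not the whole path. A finite flip can change the product of the two end labels, without changing a hammer's answer outside $c$, exactly on $F_1\cup F_2$. In $\mathbb T$ the corresponding event has probability $2z-z^2$. Here,
$$P(F_i)=z\big(1-(ar)^{\ell-1}\big),\qquad P(F_1\cap F_2)\le z^2+(\ell-1)a^\ell r^{\ell-2}.$$
The last term accounts for two arcs that together fill the path. Consequently,
$$2z-z^2-P(F_1\cup F_2)\le2\ell r^{-2}(ar)^\ell.$$

Suppose an item is joined to $c$ by a path containing $j$ items, itself included. The event $F_1\cup F_2$ matters to it only if all queries branching off these $j$ items are passable. This is independent of $F_1\cup F_2$ and has probability at most $a^j$. There are at most $d^{2j}$ such items. Summing over $j\ge1$ and over the $\ell$ cycle queries gives
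$$\sum_{v\in V'}\Gamma(v)\ge\ell^2(ar)^\ell\big((1-a)p-K\delta\big),$$
which proves (7).

### A.3 Inadmissible sets

For a connected inadmissible $S$, let $g=g(S)$ be the length of a shortest cycle in $H[S]$. We claim that
$$|S|\ge g+|S|/5.\tag{8}$$
Moreover, if $S=S_1\cup S_2$ for two intersecting admissible sets, then
$$|\partial S_1\cup\partial S_2|\ge d\,(g+|S|/5)-40|S|.\tag{9}$$
Note that $\partial S\subseteq\partial S_1\cup\partial S_2$.

*The case $g=2$.* Here $|S|\ge3$, which gives (8). Let $j=\max(|S_1|,|S_2|)$, so that $|S|\le2j-1$.

- If $j\ge3$, then $j\ge2+|S|/5$, and (6) for the larger set gives (9).
- If $j=2$, then $|S|=3$. The bound on shared queries gives $|\partial S|\ge3d-6d/15=d(2+3/5)$.

*The case $g\ge3$.* Here $\beta(S)\ge2$. Replace each query by a spanning tree on its items in $S$. This gives a connected simple graph on $S$ with $|S|-1+\beta(S)$ edges and girth at least $g$.

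This graph contains either three internally disjoint paths with common ends, or two cycles with at most one common vertex. Therefore $|S|\ge\lceil3g/2-1\rceil\ge5g/4$, which is (8).

If $|S|\ge4g$, then (6) for the larger of $S_1,S_2$ gives at least $(d-2)|S|/2$ queries, and (9) follows.

Suppose instead that $|S|<4g$. If the graph has more than $2|S|$ edges, it has a subgraph of minimum degree at least three. The Moore bound then gives $2^{g/2}\le|S|<4g$, so $g\le10$ and $|S|<40$. In either case the graph has at most $20|S|$ edges. Now (6) gives $|\partial S|\ge(d-40)|S|$, and (9) follows from (8).

We call a quantity *negligible* if its absolute value is at most
$$\sum_{S\text{ connected, inadmissible}}K^{|S|}\delta^{g(S)+|S|/5}.$$
Assign each $S$ to one of its shortest cycles $C$, and count the connected sets through a fixed item of $C$. A negligible quantity is then at most
$$\sum_C\delta^{|C|}\sum_{j\ge|C|}(K\delta^{1/5})^j\le\sum_C(K\delta^{6/5})^{|C|},\tag{10}$$
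where $C$ ranges over the cycles of $H$ and $|C|$ is the length.

### A.4 A truncated expansion

Fix $v$. For a finite set $S$, let $\chi(S)$ indicate that $S$ contains a witness for $v$. Define
$$\hat\chi(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\chi(S'),\qquad W(v,S)=E\hat\chi(S).$$
Call $S$ *active* if it is a nonempty union of witnesses for $v$. If some item of $S$ lies in no witness contained in $S$, the terms of $\hat\chi(S)$ cancel in pairs. So $\hat\chi$ vanishes except on active sets, which are connected and contain $v$.

If $S$ is active, every query of $\partial S$ goes to a spammer. By (6),
$$|W(v,S)|\le(K\delta)^{|S|}\quad\text{whenever }\beta(S)\le1.\tag{11}$$
On $\mathbb T$ and $\mathbb U$, Möbius inversion and absolute convergence now give $\hat u_v=\sum_SW(v,S)$.

On $H$ the full series need not be controlled by (11), so we keep only admissible sets. We claim that
$$\sum_{v\in V}\Big|\hat u_v-\sum_{S\text{ admissible}}W(v,S)\Big|\quad\text{is negligible.}\tag{12}$$
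By (6) and the Borel–Cantelli lemma, $v$ almost surely has finitely many admissible witnesses. Connected subsets of admissible sets are admissible. Hence, if the union of these witnesses is empty or admissible, $\sum_{S\text{ admissible}}\hat\chi(S)$ equals the indicator that one of them exists.

Otherwise, the discrepancy is at most $1+\sum2^{|S|}$, summed over active admissible sets. This is at most $\sum3^{|S_1|}$, summed over the maximal active admissible sets $S_1$. For each such $S_1$ there is an admissible witness $S_2$ with $S_1\cup S_2$ inadmissible.

A given pair $(S_1,S_2)$ occurs with probability at most $p^{|\partial S_1\cup\partial S_2|}$. A given union $S$ arises from at most $|S|3^{|S|}$ triples $(v,S_1,S_2)$. Thus (9) proves (12).

### A.5 Comparison with the tree

Take the universal covering map from $\mathbb T$ to the component of $v$, sending a root $o$ to $v$. For connected $S\ni v$, let $Z(v,S)$ be the sum of $W(o,\tilde S)$ over the connected sets $\tilde S\ni o$ with image $S$. Then
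$$\sum_SZ(v,S)=s^d,\qquad|Z(v,S)|\le(K\delta)^{|S|},$$
where the second bound uses (11) and $|\tilde S|\ge|S|$.

Put $\Delta=W-Z$. The value $\Delta(v,S)$ depends only on the rooted graph $H[S]$. It vanishes when $H[S]$ is a tree, since $S$ then has a unique lift, isomorphic to itself. By (8) and (12),
$$\sum_{v\in V}(\hat u_v-s^d)=\sum_{S\text{ admissible}}\ \sum_{v\in S\cap V}\Delta(v,S)+\text{negligible}.\tag{13}$$

*Cycles of length two.* Suppose $v$ and $w$ share $j\ge2$ queries, so that they carry $\binom j2$ such cycles. Then $W(v,\{v,w\})=p^{2d-2j}(1-p^j)$. The pair has $j$ lifts of size two, each contributing $qp^{2d-2}$. Larger lifts contribute at most $(K\delta)^3$ in total. Since $1-p^j\ge jqp^{j-1}$ and $p^{1-j}-1\ge(j-1)q$,
$$\Delta(v,\{v,w\})\ge j(j-1)q^2\delta^2-(K\delta)^3\ge\tbinom j2(q\delta)^2.$$

*Longer cycles.* Fix a cycle $C$ with $|C|\ge3$. Unfolding $H$ around $C$ gives a covering map from $\mathbb U$ that sends its cycle bijectively to $C$. Let $V'$ be the preimage of $V$. On $\mathbb U$,
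$$\sum_{v'\in V'}\Gamma(v')=\sum_{S'}\ \sum_{v'\in S'\cap V'}\Delta(v',S'),$$
where $S'$ ranges over the connected sets containing the cycle. This series converges absolutely.

If $S$ is admissible with cycle $C$, then $H[S]$ is $C$ with trees attached. It lifts isomorphically to a component of its preimage. Hence the sets $S'$ with admissible image give exactly the terms of (13) that belong to $C$.

The remaining sets $S'$ have an inadmissible image $S$. A given $H[S]$ contains at most $K^{|S|}$ cycles. For each of them, the sets with $|S'|\ge|S|$ contribute at most $(K\delta)^{|S|}$. By (8), these terms are negligible in total.

Combining (7), (10) and (13), we obtain
$$\sum_{v\in V}(\hat u_v-s^d)\ge\sum_C\Big[(\delta/K)^{|C|}-(K\delta^{6/5})^{|C|}\Big].$$
Every term is positive when $d$ is large. ∎

## B Proof of Theorem 1

### B.1 Converse

Take $k$ disjoint copies of the scheme, add constant queries, and pad each query with items on which it does not depend. We may thus assume that there are exactly $dn/k$ queries, each with exactly $k$ items. In particular, $\sum_vd_v=dn$.

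Let $u_v=2P(\hat\sigma_v\ne\sigma_v)$. We use the following observation. Suppose the outcomes in an event can be paired by flips that change $\sigma_v$ but no observation. Then this event contributes its full probability to $u_v$.

Call an item *bad* if it is of one of three types.

1. Its degree is not $d$.
2. Its degree is $d$, and it lies in a query that is not a parity of $k$ items.
3. It is of neither type above, and it shares more than $d/15$ queries with another item of neither type.

Let $\Lambda=\sum_v|d_v-d|$. Let $m_0$ count the non-parity queries all of whose items have degree $d$. Let $n_3$ count the items of type 3.

For an item of type 1, $d_v+1\le(d+2)|d_v-d|$. So there are at most $m_0+(d+2)\Lambda$ non-parity queries, and
$$B:=\sum_{v\text{ bad}}(d_v+1)\le K(\Lambda+m_0+n_3).$$

*Bad items.* We add the contributions of disjoint events.

First, all queries at $v$ go to spammers with probability $p^{d_v}$. For $j\ge0$, we have $p^j\ge1-jq$ and $p^{-j}\ge1+jq/p$. Since the degrees average to $d$, this gives $\sum_v(p^{d_v}-\delta)\ge q^2\delta\Lambda/2$.

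Second, a non-parity query is constant on some edge of the $k$-cube. So it is insensitive to one of its items, $v$, with probability at least $2^{1-k}$. If $d_v=d$, it is the only hammer query at $v$ with probability $qp^{d-1}$, independently of the labels.

Third, let $v$ be of type 3 and share $j>d/15$ queries with $w$. With probability $p^{2d-2j}(1-p^j)\ge q\delta^{28/15}$, the set $\{v,w\}$ is a witness and $\{v\}$ is not.

Together these give
$$\sum_{v\text{ bad}}(u_v-\delta)\ge\tfrac12q^2\delta\Lambda+q2^{-k}\delta\,m_0+q\delta^{28/15}n_3.\tag{14}$$
Also $s^d-\delta\le(K\delta)^2$, by the expansion on $\mathbb T$.

*Other items.* Let $V$ be the set of items that are not bad. Keep $V$ and all its queries. Replace each occurrence of a bad item in these queries by the root of a new infinite tree, so that the design becomes regular. There are at most $B$ new roots, and Lemma 1 applies.

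A witness contained in $V$ is a valid flip in the original scheme. Any other witness for an item of $V$ contains a new root and has size at least two. By a union bound and (6),
$$\sum_{v\in V}u_v\ge|V|s^d-B\sum_{j\ge2}j\,(ed^2p^{d-2})^j\ge|V|s^d-B(K\delta)^2.\tag{15}$$

Thus $\sum_vu_v-ns^d$ is at least the right side of (14) minus $K\delta^2(\Lambda+m_0+n_3)$. Since $k\le qd$, we have $2^k\delta\le(2/e)^{qd}$. So each of the three coefficients in (14) exceeds $K\delta^2$ for large $d$, uniformly in $k$. This proves $\sum_vu_v\ge ns^d$.

### B.2 Achievability

We use a standard spatially coupled design. Take $J$ blocks of $n_0$ items, each item having $d$ sockets. Take $J+w-1$ blocks of $dn_0/k$ parity queries, each query having $k$ sockets.

Split the sockets of every block at random into $w$ equal groups. For $0\le l<w$, match group $l$ of item block $j$ at random with group $l$ of query block $j+l$. Drop the unmatched query sockets. The peeling decoder repeatedly solves any hammer query that has just one unknown label.

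As $n_0\to\infty$, this design is locally tree-like. Its density evolution is (1), with
$$f(y)=y^{d-1},\qquad g(x)=1-q(1-x)^{k-1}.$$
An item of block $j$ remains unknown with limiting probability $\big(\frac1w\sum_{l=j}^{j+w-1}g(x_l)\big)^d$.

It remains to locate the minimizer of $U$. On $(0,1)$, the derivative $U'(x)=(x-f(g(x)))g'(x)$ has the sign of $q-Q(x)$, where
$$Q(x)=\frac{1-x^{1/(d-1)}}{(1-x)^{k-1}}.$$
With $x=y^{d-1}$, the derivative $Q'$ has the sign of $(k-1)(d-1)-\sum_{i=0}^{d-2}y^{-i}$, which increases with $y$. So $\{Q<q\}$ is an interval, on which $U$ increases and outside which it decreases.

Now $Q(0)=1>q$, and
$$U(0)=-p^d/d<0\le(qR-1)/d=U(1).$$
Therefore the interval is nonempty, and its left end is the unique minimizer of $U$. This end is the smallest fixed point of $f\circ g$, namely $s^{d-1}$, and $g(s^{d-1})=s$.

By the theorem quoted in Section 3.1, the fraction of unknown items can be brought below any number exceeding $s^d$. Half of these items are guessed correctly. The rate is $R(1+(w-1)/J)$, and adding a fraction $O(w/J)$ of unqueried items reduces it to $R$. Taking $J\gg w$ completes the proof. ∎

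## C Proof of Theorem 2

We first replace the workers by Gaussian observations, one at a time, as in [8]. Consider a sign with mean $b$. A worker's answer about it carries
$$\sum_{j\ge1}\frac{q^{2j}(1-b^{2j})}{2j(2j-1)}=\tfrac12q^2(1-b^2)+O(q^4)$$
nats. By (2), a Gaussian observation at SNR $\gamma$ carries $\frac12\gamma(1-b^2)+O(\gamma^2)$ nats. Both estimates are uniform in $b$.

Apply them conditionally on all other observations. By the chain rule, replacing every answer by an observation at SNR $q^2$ changes the information by $O(q^4Rn)$. Put $\lambda=q^2R$.

*Converse.* Let $\psi(t)=1-2\iota'(t)$. By (2), this is the mean square of the posterior mean of a label observed at SNR $t$.

With $t=k\lambda\mu^{k-1}$, the expression in (3) has derivative $\frac12(\mu-\psi(t))\,dt/d\mu$. This derivative is positive at $\mu=1$, and $\psi(0)=0$. So any minimizer satisfies $\mu=\psi(t)$. Fix one.

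Consider the experiment that observes each label at SNR $t$ and each query at SNR zero. The posterior means of the labels are then independent and centered. For a $\pm1$-valued query $f$ of at most $k$ items, with Fourier coefficients $\hat f(A)$,
$$E\operatorname{Var}(f\mid Y)=1-\sum_A\hat f(A)^2\mu^{|A|}\le1-\mu^k.$$

By concavity, the information lies below its tangent plane at this experiment. Evaluate the plane where the labels have SNR zero and the queries have SNR $q^2$. This gives
$$I/n\le\iota(t)-\tfrac12t(1-\mu)+\tfrac12\lambda(1-\mu^k)=\Phi_k(\lambda).$$

*Achievability.* Ask each parity of $k$ items independently with probability $\theta=Rn/\binom nk$. Given the other observations, this potential query carries $\frac12\theta q^2(1-b^2)+O(\theta q^4)$ nats. So does a Gaussian observation of the parity at SNR $\theta q^2$.

Replacing these one at a time and using (3), the expected information per item is $\Phi_k(\lambda)+O(q^4R)+o(1)$. Discarding the queries in excess of $Rn$ costs $o(n)$ nats in expectation. Some fixed design does at least as well as the average. ∎

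## D Proof of Theorem 3

A *cluster* is a connected component of the design after the spammer queries are deleted.

### D.1 Achievability

A random regular design converges locally to $\mathbb T$. There the cluster of an item is finite with probability $s^d$, with $s$ as in (5).

Add $\eta n$ queries that compare random items with the reference. A cluster of $j$ items then remains unlabeled with probability at most $e^{-q\eta j}$. Let $n\to\infty$ and then $j\to\infty$. The limiting error is at most $s^d/2$. Restore the rate with unqueried items, and let $\eta\to0$.

### D.2 Converse

Normalize the scheme and define $u_v$ as in Appendix B.1. Put
$$L=(d-1)(k-1),\qquad\xi=p^{L-1},\qquad\gamma=1-p/s,\qquad\alpha=\ln(s/p).$$

*Numerical estimates.* The hypothesis implies $d\ge3$ and $p^{d-2}\le1/36$. It also gives $kd\xi\le2dp^{d-2}\le q/6$.

Let $s_0=p(1+\frac54q\xi)$. Then $(s_0/p)^{kd}\le e^{5/24}<\frac54$, so $p+qs_0^L\le s_0$ and $s\le s_0$. It follows that $\gamma\le\alpha\le\frac54q\xi$, that $\gamma L\le\frac5{24}$, and that $1-s\ge0.96q$.

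Set $A=k\alpha/(1-\gamma L)$, so that $A\le1.6\,qk\xi$. Then
$$(d+1)A\le0.36q^2\le\tfrac12(1-s)^2,\qquad s^dA\le2qkp^{d-1}p^L\le\tfrac14q(k-1)p^L.\tag{16}$$

*Clusters that can be flipped.* A query $c$ partitions $\{\pm1\}^k$ into at most $2^{k-1}$ cells. Call $c$ *unbalanced* at the labeling $\sigma$ if the cell containing its label vector $\sigma_c$ is not $\{\sigma_c,-\sigma_c\}$. Let $\eta_c$ be the probability of this.

Call $c$ *heavy* if it contains an item of degree greater than $d$. With $\Lambda_+=\sum_v(d_v-d)^+$, there are at most $(d+1)\Lambda_+$ heavy queries.

Fix $\sigma$, and let $\mathcal D$ be the set of queries that are heavy or unbalanced. Call an item *safe* if its cluster contains no query of $\mathcal D$. Flipping the cluster of a safe item changes no observation.

By monotone iteration, there is a solution in $[p,1]$ of
$$x_{cv}=p+q\,\mathbf 1\{c\notin\mathcal D\}\prod_{w\in c\setminus v}\ \prod_{c'\ni w,\ c'\ne c}x_{c'w}\qquad(v\in c).$$
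We claim that
$$P(v\text{ safe}\mid\sigma)\ge\prod_{c\ni v}x_{cv}.\tag{17}$$
This is the usual comparison of percolation with a covering tree [2]. We prove it for every subset of the queries, with the product restricted to that subset, by induction on its size.

Delete the queries at $v$. The item $v$ is safe if each deleted query either goes to a spammer, or lies outside $\mathcal D$ and has all its other items safe in the smaller design. These events are decreasing in the set of hammers. Harris's inequality and the induction hypothesis give (17), since inserting missing factors only lowers the products.

Let $b_{cv}=(\ln s-\ln x_{cv})^+\le\alpha$. For $c\notin\mathcal D$, the double product has at most $L$ factors. If $h$ is the sum of their $b$-values, then
$$x_{cv}\ge s(1-\gamma+\gamma e^{-h})\ge se^{-\gamma h}.$$
Each $b$-value enters at most $L$ such sums. Hence $\sum b_{cv}\le k\alpha|\mathcal D|+\gamma L\sum b_{cv}$, that is, $\sum b_{cv}\le A|\mathcal D|$.

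Put $b_v=\sum_{c\ni v}b_{cv}$. The right side of (17) is at least
$$s^{d_v}e^{-b_v}\ge s^d\Big[1-b_v+(d-d_v)^+\ln\tfrac1s-(d_v-d)^+(1-s)\Big].$$
Sum over $v$, average over $\sigma$, and use $\ln\frac1s-(1-s)\ge\frac12(1-s)^2$. By the first part of (16), the degree terms pay for the heavy queries. Thus
$$\sum_vP(v\text{ safe})\ge ns^d-s^dA\sum_{c\text{ not heavy}}\eta_c.\tag{18}$$

*Errors caused by unbalanced queries.* Let $c$ be not heavy. Let $N_1$ count the points in singleton cells. Let $N_2$ count those in cells that are neither singletons nor antipodal pairs. Then $N_1+N_2=2^k\eta_c$. The bound on the number of cells gives $N_1\le N_2$.

In a cell of the second kind, take a maximal family of disjoint non-antipodal pairs. It is nonempty and misses at most two points. So the number of its pairs is at least a quarter of the size of the cell. In total we obtain at least $2^{k-3}\eta_c$ disjoint pairs.

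Each pair differs on a set of $j$ items, with $1\le j\le k-1$. Consider the event that $\sigma_c$ belongs to the pair, that $c$ goes to a hammer, and that all other queries at these $j$ items go to spammers. It has probability at least $2^{1-k}qp^{j(d-1)}$. On this event, flipping the $j$ items changes no observation.

For a given item, these events are disjoint from one another and from the event that it is safe. Also $jp^{j(d-1)}\ge(k-1)p^L$. Hence they add at least
$$\tfrac14q(k-1)p^L\sum_{c\text{ not heavy}}\eta_c$$
to $\sum_vu_v$. By the second part of (16), this covers the loss in (18). Therefore $\sum_vu_v\ge ns^d$. ∎

## E Proof of Theorem 4

*Converse.* Let $u_v$ be the probability that the cluster of $v$ does not contain the reference. Such a cluster can be flipped, so the optimal error at $v$ is $u_v/2$. Put $t_v=-\ln u_v$, with $t=\infty$ for the reference.

Deleting the queries at $v$ can only increase the other $u_w$. As in the proof of (17), Harris's inequality gives
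$$u_v\ge\prod_{c\ni v}\Big(p+q\prod_{w\in c\setminus v}u_w\Big).$$
Write $t_c$ for the vector of $t$-values in $c$, with zeros in any unused places. Since $p+qy\ge p^{1-y}$ on $[0,1]$, every item with $t_v>0$ satisfies
$$1\le\ln(1/p)\sum_{c\ni v}\nu_v(t_c).\tag{19}$$

We now use linear programming duality, as Sanghavi [20] did for rateless codes. Let $a-bu$ be a supporting line of $\rho_k$ at $2\epsilon$. Then $b\ge0$, $a\le b$, and
$$\sum_i\nu_i(t)(a-be^{-t_i})\le1\qquad\text{for all }t\in(0,\infty)^k.$$

This inequality remains true, on $[0,\infty]^k$, if only the positive terms are kept. To see this, send the other coordinates to infinity. Their terms tend to zero, and the positive terms do not decrease.

Multiply (19) by $(a-bu_v)^+$, which vanishes when $t_v=0$, and sum over the $n$ items. For a scheme of rate $R$ and error at most $\epsilon$, we get
$$n\rho_k(2\epsilon)\le\sum_v(a-bu_v)^+\le Rn\ln(1/p).$$

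*Achievability.* Fix $t$, and use the design of Section 4.1 with $n\rho(t)/q$ queries. The number of hammer queries at an item of group $i$ is asymptotically Poisson with mean $1/\nu_i(t)$.

The clusters converge locally to a multitype branching process. Its extinction probabilities are the least solution of
$$y_i=\exp\Big(-\frac{1-\prod_{j\ne i}y_j}{\nu_i(t)}\Big).$$
The vector $(e^{-t_i})$ is a solution, so $y_i\le e^{-t_i}$. Adding comparisons with the reference as in Appendix D.1, we approach an error of at most $u(t)/2$ at rate $\rho(t)/q$.

Splitting the dataset among such designs, and leaving a part unqueried, gives every convex combination of these points and $(1,0)$. Finally, $R_{\min}$ is convex and hence continuous on $(0,\frac12)$. This proves $R_{\min}(\epsilon)\le\rho_k(2\epsilon)/q$. ∎
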